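\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\begin{document}

\begin{center}
{\Large Uniform Ergodicity of Asymptotically Independent Markov Sampling:\\
a proof by one change of variable}\vspace{2mm}

{\footnotesize Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Beck and Zuev showed that their sampler AIMS is within $(1-1/M)^n$ of its
target after $n$ steps, from every initial state, if the target density is at
most $M$ times the global proposal. The usual proofs of such a bound first
verify detailed balance, and then split the transition kernel or couple two
chains. We replace both stages by one change of variable. Rescaling the uniform
variable in the acceptance test shows that each step redraws the state from the
target within a random set, and with probability at least $1/M$ this set is the
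whole space. Stationarity, uniform ergodicity and the bounds on the acceptance
rate follow at once. No result of Markov chain theory is used, and the proof
applies unchanged to the Independent Metropolis-Hastings algorithm.
\end{abstract}

\section{Three approaches to the independence sampler}

Posterior expectations are commonly estimated from the states of a Markov
chain, and one then needs to know how quickly the chain approaches its target
$\pi$. For \textit{Asymptotically Independent Markov Sampling} (AIMS), the
answer is the main theorem of Beck and Zuev \cite[Theorem~2]{BZ}. If the global
proposal $\hat\pi$ satisfies $\pi\le M\hat\pi$, then the total variation
distance to $\pi$ after $n$ steps is at most $(1-1/M)^n$. For the Independent
Metropolis-Hastings algorithm (IMH), in which $\hat\pi$ has total mass one, the
bound goes back to Tierney \cite{Tierney} and Mengersen and Tweedie \cite{MT}.
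The proof in \cite{BZ} uses detailed balance, the characterization of uniform
ergodicity by small sets, and an induction on $n$. We recall the two shortest
alternatives known to us, and then the ideas from which our proof comes.

\textit{Splitting}: One writes down the transition kernel $\mathcal K$, verifies
detailed balance, and deduces that $\pi$ is stationary. A second calculation
gives the minorization $\mathcal K(\cdot|\theta)\ge\pi(\cdot)/M$. This allows
one to construct a residual kernel $R$ with
$\mathcal K=\frac1M\pi+(1-\frac1M)R$. Doeblin's argument \cite{Doeblin}
finishes the proof: either one checks that $R$ preserves $\pi$ and expands
$\mathcal K^n$, or one couples the chain with a stationary copy. A complete
account of the latter is in \cite[Section~3.1]{Wang}. Detailed balance and
minorization are still the route taken in recent work, for example
\cite[Proposition~2]{KYR}.

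\textit{Common random numbers}: The residual kernel can be avoided by driving two
chains with the same candidates and uniform variables \cite{Liu,RR,DJKW}. They
meet, at the latest, when a candidate passes the test of rejection sampling; see
also \cite{Murray}. One of the two chains has to be stationary, so the detailed
balance calculation is still required.

\textit{Level sets}: Rejection sampling \cite{vN} and slice sampling both attach
a uniformly distributed height to a random point and then condition on the
height. This device has been used to relate Metropolis chains to slice samplers
\cite{Higdon,Mira,RU}. Closest to the present paper are two recent works that
identify the law of the last IMH state with that of a selection among the
candidates: the ``uniform race'' of Shin, Pang and Jun \cite[Theorem~5]{SPJ},
and the priority sampling representation of Kurennoy, Yarullin and Reid
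\cite{KYR}. The level $T$ used below is the reciprocal of a priority, that is,
of an importance weight divided by a uniform variable. Both works prove the
geometric bound for IMH by a separate argument.

In this paper we condition the chain on all of its levels. Each transition then
becomes a Gibbs step, which visibly preserves $\pi$, and each transition with
level below $1/M$ becomes an exact draw from $\pi$. The only calculation needed
is the joint density of a candidate and its level. The results are known, and so
is the change of variable. Our contribution is the proof, which we have not seen
elsewhere.

\begin{remark}
By a ``Gibbs step'' we mean redrawing the state from a conditional distribution
of $\pi$. Here the conditioning is on a set, rather than on some coordinates.
\end{remark}

Section~\ref{sec:aims} recalls the algorithm. Section~\ref{sec:erg} contains the
proof, with the statements numbered as in \cite{BZ}. Section~\ref{sec:ex} gives
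two illustrations, and Section~\ref{sec:end} compares the proof with the earlier
ones.

\section{Asymptotically Independent Markov Sampling}\label{sec:aims}

The theorem concerns a single annealing stage $j$, with the output of the
previous stage held fixed. We therefore write $\pi$, $\hat\pi$, $q$, $\Theta^*$,
$\mathcal K$ for the objects $\pi_j$, $\hat\pi_j^{N_{j-1}}$, $q_j$,
$\Theta_j^*$, $\mathcal K_j$ of \cite{BZ}.

Let $\pi$ be a probability density on $\Theta\subseteq\mathbb R^d$, extended by
zero outside $\Theta$. The same letter denotes its distribution. Let
$\eta_1,\ldots,\eta_N$ be the samples from the previous stage, and let
$\bar w_1,\ldots,\bar w_N$ be their normalized importance weights. Samples with
$\pi(\eta_i)=0$ have weight zero and are omitted from all sums. Let
$q(\cdot|\eta)$ be the local proposal density. The chain lives on
$\Theta^*=\Theta\setminus\{\eta_1,\ldots,\eta_N\}$, where the \textit{global
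proposal} is
\begin{equation}\label{proposal}
\hat\pi(\xi)=\sum_{i=1}^N\bar w_i\,q(\xi|\eta_i)
\min\left\{1,\frac{\pi(\xi)}{\pi(\eta_i)}\right\}.
\end{equation}

\vspace{2mm}\hrule\vspace{1.5mm}
\centerline{\textbf{One AIMS transition from $\theta\in\Theta^*$}}
\vspace{1.5mm}\hrule
\begin{enumerate}
\item[1)] Pick an index $k$ with probability $\bar w_k$ and draw
$\xi\sim q(\cdot|\eta_k)$. The candidate $\xi$ \textit{survives} with
probability $\min\{1,\pi(\xi)/\pi(\eta_k)\}$. If it does not, stay at $\theta$.
\item[2)] If $\xi$ survives, draw an independent $U$, uniform on $(0,1)$. Move
to $\xi$ if
\begin{equation}\label{test}
U<\frac{\pi(\xi)\hat\pi(\theta)}{\pi(\theta)\hat\pi(\xi)},
\end{equation}
and stay at $\theta$ otherwise.
\end{enumerate}
\hrule\vspace{4mm}

Let $\mathcal K(\cdot|\theta)$ be the law of the resulting state. By
(\ref{proposal}), the probability that the candidate survives and lies in a set
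$A$ is $\int_A\hat\pi(\xi)\,d\xi$. In particular, a surviving candidate almost
surely lies in $\Theta^*$ and has $\hat\pi(\xi)>0$ and $\pi(\xi)>0$. Nothing
else about step~1 is used in Theorems~\ref{th1} and~\ref{th2}.

\begin{remark}\label{convention}
If $\pi(\theta)=0$, the ratio in (\ref{test}) is undefined, and we follow the
usual convention that a surviving candidate is accepted. This matters only if
the chain is started at such a point.
\end{remark}

\section{Ergodic properties of AIMS}\label{sec:erg}

Put $v=\hat\pi/\pi$, with $v=\infty$ where $\pi=0$, and let
\[
B_t=\{\theta\in\Theta^*:\ v(\theta)>t\},\qquad 0<t\le\infty.
\]
Let $G_t$ be the following Gibbs step:
\begin{center}
\textit{if the state is in $B_t$, redraw it from $\pi(\cdot|B_t)$; otherwise
keep it.}
\end{center}
If $\pi(B_t)=0$, the step does nothing. Every $G_t$ preserves $\pi$, since it
leaves the mass outside $B_t$ in place and spreads the mass inside $B_t$ in
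proportion to $\pi$.

Define the \textit{level} of an AIMS transition by
\[
T=U\,v(\xi),
\]
with $T=\infty$ if the candidate does not survive. The pair $(\xi,T)$ is
generated without reference to the current state.

\begin{theorem}\label{th1}
The level $T$ has density $\pi(B_t)$ on $(0,\infty)$, and given $T=t$ the AIMS
transition is $G_t$. In particular, $\pi$ is stationary.
\end{theorem}

\begin{proof}
Given a surviving candidate $\xi$, the level is uniform on $(0,v(\xi))$. So on
$\{T<\infty\}$ the pair $(\xi,T)$ has density
\begin{equation}\label{joint}
\frac{\hat\pi(\xi)}{v(\xi)}=\pi(\xi)\quad\mbox{for }\xi\in B_t,
\qquad\mbox{and }0\mbox{ otherwise}.
\end{equation}
Hence $T$ has density $\pi(B_t)$, and given $T=t<\infty$ the candidate has law
$\pi(\cdot|B_t)$. The test (\ref{test}) reads $T<v(\theta)$, so the candidate is
accepted exactly when $\theta\in B_t$. This is the step $G_t$. If $T=\infty$,
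the chain stays where it is, which is the step $G_\infty$.
\end{proof}

Recall that $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$, and that the
chain is \textit{uniformly ergodic} if
$\sup_\theta\|\mathcal K^n(\cdot|\theta)-\pi\|_{\mathrm{TV}}\to0$ as
$n\to\infty$.

\begin{theorem}[Beck and Zuev]\label{th2}
Suppose that $\pi\le M\hat\pi$ on $\Theta^*$ for some constant $M$. Then the
AIMS chain is uniformly ergodic, and for all $\theta\in\Theta^*$ and $n\ge1$,
\begin{equation}\label{bound}
\|\mathcal K^n(\cdot|\theta)-\pi\|_{\mathrm{TV}}\le\left(1-\frac1M\right)^n.
\end{equation}
\end{theorem}

\begin{proof}
The hypothesis says that $B_t=\Theta^*$ for $t<1/M$. For these $t$, the step
$G_t$ is an exact draw from $\pi$, and the density of $T$ equals $1$. Thus
$P(T<1/M)=1/M$.

The transitions use independent copies of $(\xi,T)$. Given their levels
$T_1,\ldots,T_n$, the chain therefore performs $G_{T_1},\ldots,G_{T_n}$ in turn.
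If some $T_i<1/M$, the state has law $\pi$ after step $i$, and the later steps
preserve this law. So the conditional probability of ending in a set $A$ equals
$\pi(A)$, except on an event of probability $(1-1/M)^n$, where it differs from
$\pi(A)$ by at most $1$. Averaging over the levels gives (\ref{bound}).
\end{proof}

This completes the proof of the main theorem. For IMH the same argument applies
with every candidate surviving, where a candidate with $\pi(\xi)=0$ is rejected
and given the level $\infty$.

The two remaining results of \cite[Section~3]{BZ} are now short.

\begin{corollary}
If $\Theta$ is compact, $\pi$ is bounded, and $q(\cdot|\eta)$ is a Gaussian
density centered at $\eta$, then (\ref{bound}) holds with
\[
\frac1M=\frac{1}{\sup\pi}\sum_{i=1}^N\bar w_i
\min_{\theta\in\Theta}q(\theta|\eta_i)>0.
\]
\end{corollary}

\begin{proof}
Both entries of the minimum in (\ref{proposal}) are at least
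$\pi(\xi)/\sup\pi$, so $\hat\pi\ge\pi/M$.
\end{proof}

Let $\mathcal A(\theta)$ be the probability that the chain leaves $\theta$ in
one step, and let $a(\eta_i)$ be the probability that a candidate drawn from
$q(\cdot|\eta_i)$ survives.

\begin{theorem}\label{th3}
For every $\theta\in\Theta^*$ we have
$\mathcal A(\theta)\le\sum_i\bar w_i\,a(\eta_i)$. If $\pi\le M\hat\pi$ on
$\Theta^*$, then also $\mathcal A(\theta)\ge1/M$. The same bounds therefore hold
for the acceptance rate $\int\mathcal A(\theta)\pi(\theta)\,d\theta$.
\end{theorem}

\begin{proof}
The candidate differs from $\theta$ almost surely, so
$\mathcal A(\theta)=P(T<v(\theta))$. This is at most
$P(T<\infty)=\sum_i\bar w_i\,a(\eta_i)$. If $v\ge1/M$, it is at least
$P(T<1/M)=1/M$.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

The proofs above do not depend on this section. We describe the levels in a
small example, and then use them to compute $\mathcal K^n$ in general.

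\subsection{A case of equality}

Let $\pi$ be uniform on $[0,1]$, let $N=1$ and $\eta_1=0$, and take the
triangular proposal $q(\xi|\eta)=\frac14\max\{2-|\xi-\eta|,0\}$. Then
$v(\theta)=(2-\theta)/4$ on $\Theta^*=(0,1]$, and we may take $M=4$. There are
three kinds of transition.
\begin{enumerate}
\item[I.] With probability $1/4$ we have $T<1/4$, and the state is redrawn
uniformly from $(0,1]$.
\item[II.] With probability $1/8$ we have $1/4\le T<1/2$. A state in $(0,2-4T)$
is redrawn uniformly from this interval, and any other state is kept.
\item[III.] With probability $5/8$ we have $T=\infty$, and nothing happens.
\end{enumerate}
Only transitions of the first kind move the state $\theta=1$. Hence
$\mathcal K^n(\cdot|1)=(3/4)^n\delta_1+(1-(3/4)^n)\pi$, and (\ref{bound}) is an
equality. For IMH, the sharpness of the bound is a theorem of Wang \cite{Wang}.

\subsection{The exact law after $n$ steps}

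No bound on $\pi/\hat\pi$ is assumed here. If $s\le t$, then
$B_t\subseteq B_s$. Thus $G_t$ fixes the states outside $B_s$, keeps the other
states in $B_s$, and preserves the restriction of $\pi$ to $B_s$. Performing
$G_s$ and $G_t$ in either order therefore amounts to performing $G_s$ alone, and
\[
\mathcal K^n=\mathbb E\left[G_{\min\{T_1,\ldots,T_n\}}\right].
\]
This is the counterpart, for a fixed initial state, of the representations in
\cite{KYR,SPJ}. Put $S(t)=P(T\ge t)$. The smallest level has density
$nS(t)^{n-1}\pi(B_t)$ on $(0,\infty)$, and the factor $\pi(B_t)$ cancels the
normalizing constant of $\pi(\cdot|B_t)$. Hence
\[
\mathcal K^n(d\xi|\theta)=
\left(\int_0^{\min\{v(\theta),v(\xi)\}}nS(t)^{n-1}\,dt\right)\pi(d\xi)
+S(v(\theta))^n\,\delta_\theta(d\xi).
\]
For IMH, this is the formula of Smith and Tierney \cite{ST}, written in terms of
the reciprocal of the importance weight.

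\section{Concluding Remarks}\label{sec:end}

The last step of our proof, waiting for an event after which the chain is
exactly stationary, is Doeblin's idea \cite{Doeblin}, in the form of a strong
stationary time \cite{AD}. The simplification lies in what comes before it. The
splitting and coupling proofs need one argument to show that $\pi$ is preserved,
another to show that the initial state is forgotten, and a residual kernel or a
second chain to join the two. Here both facts are read from the density
(\ref{joint}). The Metropolis-Hastings kernel and its holding probability are
never written down, detailed balance is not checked, and no minorization is
derived. The only random variables that appear are those the algorithm itself
draws.

\end{document}
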